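# The entropy deficit of randomized systematic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional central limit theorems for rejective sampling extend to designs whose distance to the rejective plan tends to zero. We determine how far randomized systematic sampling is from satisfying this condition. The inclusion probabilities are assumed to be drawn independently from a fixed bounded density on $(0,1)$, conditionally on having an integer sum. For every such density, the gap between the maximal entropy and the entropy of the design converges in probability to a finite, strictly positive constant, given by a Fredholm determinant. It is about $0.0357$ for the uniform density. We also find the limit law of the likelihood ratio and show that the two designs are mutually contiguous. The functional central limit theorem therefore carries over, but with a different covariance.

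**Keywords:** systematic sampling; rejective scheme; entropy; contiguity; empirical processes; random Toeplitz matrices

## 1 Introduction

Much of the asymptotic theory of unequal probability sampling is obtained by comparison. A limit theorem is proved for rejective sampling, which has maximal entropy among fixed-size designs with given inclusion probabilities (Hájek, 1964). It is then transferred to designs whose divergence from a rejective plan tends to zero (Berger, 1998). Bertail, Chautru and Clémençon (2017), henceforth BCC, proceed in this way for the Horvitz-Thompson empirical process indexed by a class of functions. Their Lemma 4.2 performs the transfer whenever the total variation distance vanishes. Further functional limit theorems are given by Boistard et al. (2017), Pasquazzi (2019) and Han and Wellner (2021); see Popov (2026) for a correction to the last of these.

Randomized systematic sampling is the natural test of this method. It applies the rule of Madow (1949) to a randomly ordered list (Goodman and Kish, 1950), is widely used, and is commonly treated as a high entropy design (Brewer and Donadio, 2003). Its second order inclusion probabilities and variances have been studied by Hartley and Rao (1962), Knottnerus (2011) and van Berkel and Vondenhoff (2026). Its entropy is less accessible, because the probability of one sample is an average over all orderings of the population. To our knowledge, it was not known whether the entropy deficit stays bounded.

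We compute the limit of this deficit when the inclusion probabilities come from a fixed bounded density, conditionally on an integer sum. The sampling fraction then has a positive limit, as in BCC. The limiting deficit is never zero, and both the hypothesis and, in general, the conclusion of BCC's transfer lemma fail. The deficit is nevertheless finite and the two designs are contiguous. The total variation distance between them is explained entirely, in the limit, by a change in the covariance of linear statistics.

The main difficulty is to exclude every other, nonlinear, difference between the designs. We do so by matching a second moment of the likelihood ratio with that of its expected limit, as in the small subgraph conditioning method (Janson, 1995). The moment is written as a complex Gaussian integral (Bargmann, 1961), a device also used for permutation mixtures by Han and Niles-Weed (2024). Here the integrand involves the trace of the $N$-th power of a random Toeplitz matrix.

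Section 2 describes the designs and the superpopulation model. Section 3 introduces the operator that governs the limits. The results are stated in Section 4 and discussed in Section 5. Proofs are given in the Appendix.

## 2 Background and Preliminaries

We write $\{s\}$ for the fractional part of $s$ and put $v(s)=\{s\}(1-\{s\})$.

### 2.1 Survey schemes

A design on $\{1,\dots,N\}$ is the law of a vector $\epsilon\in\{0,1\}^N$ of inclusion indicators. For two designs, set
$$H(Q)=-\sum_\epsilon Q(\epsilon)\log Q(\epsilon),\qquad D(Q,R)=\sum_\epsilon Q(\epsilon)\log\frac{Q(\epsilon)}{R(\epsilon)},\qquad \|Q-R\|_1=\sum_\epsilon|Q(\epsilon)-R(\epsilon)|.$$
Let $\boldsymbol\pi=(\pi_1,\dots,\pi_N)\in(0,1)^N$ have integer sum $n$.

**Example 2.1** – *Rejective sampling.* Let $\mathbf p\in[0,1]^N$ have sum $n$. Denote by $C_{\mathbf p}$ the law of independent Bernoulli variables with parameters $p_i$, conditioned on having sum $n$. One choice of $\mathbf p$ gives the inclusion probabilities $\boldsymbol\pi$ (Chen et al., 1994). We call the resulting design $R_N$.

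**Example 2.2** – *Randomized systematic sampling.* List the units in uniformly random order, and let $\pi_{(i)}$ be the inclusion probability of the $i$-th unit listed. Draw $U_0$ uniformly on $[0,1)$ and set $U_i=\{U_{i-1}+\pi_{(i)}\}$. The $i$-th unit is selected if $U_{i-1}+\pi_{(i)}\ge1$. This design, $\widetilde R_N$, has size $n$ and inclusion probabilities $\boldsymbol\pi$.

### 2.2 Superpopulation model

Let $X$ be the variable of interest and $W\in(0,1)$ an auxiliary variable, which serves as the inclusion probability. BCC use independent units together with an integer total. We reconcile these two requirements by conditioning.

**Assumption 2.1.** The variable $W$ has a density $\mu\le\bar\mu<\infty$. The pairs $(X_i,\pi_i)$ are independent copies of $(X,W)$ conditioned on $\sum_i\pi_i\in\mathbb Z$. That is, $(\pi_1,\dots,\pi_{N-1})$ has density proportional to $\prod_{i=1}^N\mu(\pi_i)$, where $\pi_N=\{-\pi_1-\dots-\pi_{N-1}\}$. Given $\boldsymbol\pi$, the $X_i$ are drawn independently from the laws of $X$ given $W=\pi_i$.

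The convolution powers of $\mu$ on the circle converge to $1$ uniformly and geometrically fast. The normalizing constant therefore tends to $1$, and any $N-1$ of the pairs have a uniformly bounded density with respect to their iid law. In particular, the weak law of large numbers holds. Below, "in probability" refers to the randomness of the population.

### 2.3 Classical facts on rejective sampling

Put $d(\mathbf p)=\sum_ip_i(1-p_i)$, and let $P_{\mathbf p}(j)$ be the probability that the unconditioned Bernoulli variables sum to $j$. For every $\mathbf p$, one has $\max_jP_{\mathbf p}(j)\le Cd(\mathbf p)^{-1/2}$. If $\sum_ip_i=n$, then $n$ is a mode of $P_{\mathbf p}$ (Darroch, 1964). If moreover $d(\mathbf p)\to\infty$, the following hold (Hájek, 1964).

* **(H1)** $P_{\mathbf p}(n)\sim(2\pi d(\mathbf p))^{-1/2}$.
* **(H2)** Suppose that $\sum a_iv(p_i)=0$, that $\sum a_i^2v(p_i)\to s^2$, and that $\sum a_i^2v(p_i)\mathbb I\{|a_i|>\varepsilon\}\to0$ for all $\varepsilon>0$. Then $\sum a_i(\epsilon_i-p_i)$ converges in law to $\mathcal N(0,s^2)$ under $C_{\mathbf p}$.

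**Lemma 2.1** – Entropy and divergence. *For every $\mathbf p\in(0,1)^N$ with sum $n$,*
$$D(\widetilde R_N,C_{\mathbf p})=H(R_N)-H(\widetilde R_N)+D(R_N,C_{\mathbf p}).$$
*If $\liminf d(\boldsymbol\pi)/N>0$, then $D(R_N,C_{\boldsymbol\pi})\to0$.*

## 3 The empirical process and its covariance

### 3.1 The Horvitz-Thompson empirical process

Let $\mathcal F$ be a countable, pointwise bounded class of measurable functions such that $\mathbb E[f(X)^2(1-W)/W]<\infty$ for each $f\in\mathcal F$. The Horvitz-Thompson empirical process is
$$\mathbb G_Nf=\frac1{\sqrt N}\sum_{i=1}^N\Big(\frac{\epsilon_i}{\pi_i}-1\Big)f(X_i),\qquad f\in\mathcal F.$$
Put $\sigma^2=\mathbb E\,v(W)$ and $\vartheta(f)=\sigma^{-2}\mathbb E[(1-W)f(X)]$. The limiting covariance under rejective sampling is
$$\Sigma(f,g)=\mathbb E\Big[\frac{1-W}{W}f(X)g(X)\Big]-\sigma^2\vartheta(f)\vartheta(g).$$

### 3.2 The correction operator

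With $W_1,W_2,\dots$ independent copies of $W$, define
$$\Phi(s)=\sum_{j\ge0}\Big(\mathbb E\,v(s+W_1+\dots+W_j)-\frac16\Big),\qquad k(p,q)=\Phi(p+q)-\Phi(p)-\Phi(q)+\Phi(0).$$
The series converges uniformly to a periodic Lipschitz function. Let $\mathcal H$ be the orthogonal complement of the constants in $L^2(v(p)\mu(p)\,dp)$. Define a symmetric operator $K$ on $\mathcal H$ by
$$\langle y,Ky'\rangle_{\mathcal H}=\mathbb E\big[y(W_1)\,k(W_1,W_2)\,y'(W_2)\big].$$

**Proposition 3.1** – Spectrum. *For every bounded density $\mu$, the operator $K$ is of trace class and is not zero. Its eigenvalues $\kappa_l$ are all greater than $-1$.*

Let $\xi$ be an isonormal Gaussian process on $\mathcal H$, and let $\xi_l$ be its coordinates in an orthonormal eigenbasis of $K$. The random variable
$$L_\infty=\prod_l(1+\kappa_l)^{-1/2}\exp\Big(\frac{\kappa_l\,\xi_l^2}{2(1+\kappa_l)}\Big)$$
is positive and has mean $1$. It is the density that changes the covariance of $\xi$ from $I$ to $I+K$. The sample counterpart of $\xi$ is
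$$\xi_N(y)=\frac1{\sqrt N}\sum_{i=1}^N(\epsilon_i-\pi_i)y(\pi_i).$$

## 4 Asymptotic results

### 4.1 Limit of the likelihood ratio

**Theorem 4.1** – Contiguity. *Suppose that Assumption 2.1 holds. For all polynomials $y_1,\dots,y_r\in\mathcal H$ and every bounded Lipschitz function $\varphi$,*
$$\limsup_{N\to\infty}\mathbb E\big\|\widetilde R_N-\varphi\big(\xi_N(y_1),\dots,\xi_N(y_r)\big)R_N\big\|_1\le\mathbb E\big|L_\infty-\varphi\big(\xi(y_1),\dots,\xi(y_r)\big)\big|.\tag{1}$$
*The law of $d\widetilde R_N/dR_N$ under $R_N$ converges weakly, in probability, to that of $L_\infty$. For sets of samples $E_N$, which may depend on the population, $R_N(E_N)\to0$ in probability if and only if $\widetilde R_N(E_N)\to0$ in probability.*

The right-hand side of (1) can be made arbitrarily small, because polynomials are dense in $\mathcal H$.

### 4.2 The entropy deficit

**Theorem 4.2** – Exact distance to rejective sampling. *Under Assumption 2.1, the following limits hold in probability:*
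$$H(R_N)-H(\widetilde R_N)\longrightarrow\tfrac12\big(\operatorname{tr}K-\log\det(I+K)\big)\in(0,\infty),$$
$$\|\widetilde R_N-R_N\|_1\longrightarrow\mathbb E|L_\infty-1|\in(0,2).$$

By Lemma 2.1, the deficit equals $\min_{\mathbf p}D(\widetilde R_N,C_{\mathbf p})$. No other choice of rejective plan can make the divergence vanish.

### 4.3 Functional central limit theorem

Define $y_f\in\mathcal H$ by $y_f(p)=\mathbb E[f(X)\mid W=p]/p-\vartheta(f)$.

**Corollary 4.1** – FCLT for randomized systematic sampling. *Suppose that Assumption 2.1 holds. Given $(X,W)$, let $\epsilon_0$ be Bernoulli with parameter $W$, and suppose that the variables $(\epsilon_0/W-1)f(X)$, $f\in\mathcal F$, form a Donsker class. Then the law of $\mathbb G_N$ under $\widetilde R_N$ converges, in bounded Lipschitz distance on $\ell^\infty(\mathcal F)$ and in outer probability, to that of a tight centered Gaussian process with covariance*
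$$\Sigma(f,g)+\langle y_f,Ky_g\rangle_{\mathcal H}.$$

The Donsker hypothesis holds under BCC's conditions: $W$ bounded away from zero, a square integrable envelope, and a finite uniform entropy integral.

**Example 4.1** – *Uniform inclusion probabilities.* Let $\mu=1$, and let $Y$ be the primitive of $y$ with integral zero. Formula (2) of the Appendix gives
$$\|y\|_{\mathcal H}^2=\int_0^1p(1-p)Y'(p)^2\,dp,\qquad\langle y,Ky\rangle_{\mathcal H}=2\int_0^1Y(u)Y(1-u)\,du.$$
The Legendre polynomials on $[0,1]$ diagonalize both forms, so
$$\kappa_l=\frac{2(-1)^l}{l(l+1)},\qquad l\ge2.$$
The deficit tends to $\frac12\sum_{l\ge2}(\kappa_l-\log(1+\kappa_l))\approx0.0357$. For $f(X)=W^2$, the variance of the limit law is $1+\kappa_2=4/3$ times the rejective one. A 95% confidence interval based on the rejective variance then has limiting coverage of about 91%.

## 5 Discussion

Taking $\mu$ supported away from zero gives inclusion probabilities of the kind considered by BCC. In that setting, their transfer lemma cannot be extended from vanishing distance to contiguity, or to bounded entropy deficit, even for a standard design. Tightness and asymptotic normality survive here, but the covariance changes. The correction depends only on the regression of $f(X)/W$ on $W$, and it vanishes when $\mathbb E[f(X)\mid W]$ is proportional to $W$.

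Our results give no rate of convergence. They do not cover distributions of $W$ with atoms, or sampling fractions that tend to zero.

## Appendix: Technical details

The constants $c,C>0$ depend only on $\mu$ and may change from line to line. The integer $N$ is always taken large enough.

### A.1 Preliminary results

**Proof of Lemma 2.1.** Let $\mathrm h$ and $\mathrm{kl}$ denote the entropy and the divergence of Bernoulli laws. Every design $Q$ of size $n$ with inclusion probabilities $\boldsymbol\pi$ satisfies
$$D(Q,C_{\mathbf p})=\sum_i\mathrm h(\pi_i)+\sum_i\mathrm{kl}(\pi_i,p_i)+\log P_{\mathbf p}(n)-H(Q).$$
Subtracting the cases $Q=\widetilde R_N$ and $Q=R_N$ gives the identity. If $R_N=C_{\mathbf p}$, the same formula gives
$$0\le D(R_N,C_{\boldsymbol\pi})=\log\frac{P_{\boldsymbol\pi}(n)}{P_{\mathbf p}(n)}-\sum_i\mathrm{kl}(\pi_i,p_i).$$
Since $P_{\mathbf p}(n)\ge1/(N+1)$, Pinsker's inequality yields $\sum_i(\pi_i-p_i)^2\le\log(N+1)$. Hence $d(\mathbf p)\sim d(\boldsymbol\pi)$, and (H1) concludes. ∎

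**Proof that $K$ is of trace class and nonzero.** For $u\in[0,1)$, put
$$B_1y(u)=\mathbb E[y(W)(\{u+W\}-u)],\qquad B_2y(u)=\mathbb E[y(W)(u-\{u-W\})].$$
Since $\int_0^1(\{u+p\}-u)^2du=v(p)$, both maps have Hilbert-Schmidt norm $1$ from $L^2(v\mu)$ to the centered functions of $L^2[0,1]$. On these functions, the operator $T_\infty a(u)=\mathbb E\,a(\{u+W\})$ has norm less than $1$. The identity
$$\int_0^1(u-\tfrac12)(\{u+s\}-\tfrac12)\,du=\tfrac1{12}-\tfrac12v(s)$$
gives
$$\langle y,Ky\rangle_{\mathcal H}=2\sum_{j\ge0}\int_0^1B_2y\cdot T_\infty^jB_1y.\tag{2}$$
Thus $K$ is of trace class.

From $\mathbb E\Phi(s+W)=\Phi(s)-v(s)+1/6$ we get $\mathbb E\,k(p,W)=-v(p)$. If $K=0$, it follows by continuity that $k(p,q)=-v(p)v(q)/\sigma^2$ for all $p,q$ in the support of $\mu$. This support has positive Lebesgue measure. For small $s>0$, it therefore contains two distinct progressions $p,p+s,p+2s$ and $q,q+s,q+2s$.

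Let $\nabla_p,\nabla_q$ be the forward differences of step $s$. The operator $\nabla_p\nabla_q(\nabla_p-\nabla_q)$ annihilates $k$, but it maps $v(p)v(q)$ to $4s^3(q-p)\ne0$. Hence $K\neq0$. ∎

The inequality $\kappa_l>-1$ is proved in Section A.6 and is not used before then.

### A.2 A lattice model

We first round the inclusion probabilities. Let $M=4N^4$, and let $m$ be the uniform law on $\Lambda=\{0,1/M,\dots,1-1/M\}$. For $p\in\Lambda$, put $\mu_M(p)=M\int_p^{p+1/M}\mu$, and extend $\mu_M$ periodically. Until Section A.7, the $\pi_i$ are independent with law $\mu_M\,m$, conditioned on an integer sum. We may take $U_0$ uniform on $\Lambda$.

The number $x_i=\pi_i-\epsilon_i$ determines both $\pi_i=\{x_i\}$ and $\epsilon_i$. Let $\mathsf P$ be the joint law of the population, the ordering and the systematic sample. Under $\mathsf P$, the vector $(x_i)$ is a uniform rearrangement of the increments of the closed path $U_0,\dots,U_N=U_0$.

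Let $(U,U')$ have law $\mu_M(u'-u)/M^2$ on $\Lambda^2$. Both marginals are uniform, and $U'-U$ has law
$$\nu(x)=\mu_M(x)(1-|x|)/M.$$
This is also the law of $x_i$ for an unconditioned population under Poisson sampling. It has mean zero and variance $\sigma_M^2\to\sigma^2$. Set
$$q_N=\nu^{\otimes N}\Big(\sum x_i=0\Big),\qquad\mathsf Q=\nu^{\otimes N}\Big(\,\cdot\,\Big|\sum x_i=0\Big).$$
Under $\mathsf Q$, the design given $\boldsymbol\pi$ is $C_{\boldsymbol\pi}$. Let $L$ be the density of $(x_i)$ under $\mathsf P$ with respect to $\mathsf Q$.

**Transfer operators.** Norms of functions are taken in $L^2(m)$ or $L^2(\nu)$, and $\langle a,b\rangle=m(ab)$ is bilinear. For a complex function $z$ on the support of $\nu$, define
$$T_za(u)=\mathbb E[z(U'-U)a(U')\mid U=u],\qquad[z]=\|T_z1\|+\|T_z^\top1\|.$$
Write $T=T_1$, $\Pi a=m(a)$ and $\chi_t(x)=e^{itx}$. Then
$$\|T_z\|\le\|T_z\|_{\rm HS}\le\sqrt{\bar\mu}\,\|z\|,\qquad\nu(z\chi_{-t})=\langle\chi_t,T_z\chi_{-t}\rangle.\tag{3}$$
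The operator $T$ is circulant, and for some $\gamma<1$,
$$\|T-\Pi\|\le\gamma,\qquad|\nu(\chi_t)|\le1-c\min(t^2,1)\quad(|t|\le\pi M).\tag{4}$$
Indeed, the step functions associated with $\mu_M$ and $M\nu$ converge in $L^1$ to probability densities. Their Fourier transforms differ from the discrete ones by a factor of modulus $\sin(t/2M)/(t/2M)\ge2/\pi$, which tends to $1$ for bounded $t$. So (4) follows from the Riemann-Lebesgue lemma and a Taylor expansion at zero.

In particular $\tau_N=\operatorname{tr}T^N\to1$. The closed path has law $\tau_N^{-1}\prod_i(\mu_M(U_i-U_{i-1})/M)$.

**Linear statistics.** The centered functions in $L^2(\nu)$ have an orthonormal basis $(g_j)$ consisting of $g_1=x/\sigma_M$ and two interlaced families.

* The first consists of the functions $y(\{x\})$, where $y$ is a nonconstant orthonormal polynomial for $\mu_Mm$.
* The second consists of the functions $-x\,y(\{x\})$, where $y$ is a nonconstant orthonormal polynomial for $v\mu_Mm$.

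Each polynomial converges to its continuous counterpart as $N\to\infty$. Put $G_j=N^{-1/2}\sum_ig_j(x_i)$ and $G=(G_j)_{j\ge2}$, completed by zeros.

Let $g$ be a fixed real combination of $g_2,\dots,g_r$. Fourier inversion gives
$$q_N\,\mathbb E_{\mathsf Q}\prod_je^{ig(x_j)/\sqrt N}=\frac1{2\pi M}\int_{-\pi M}^{\pi M}\nu\big(e^{ig/\sqrt N}\chi_t\big)^Ndt.$$
Outside a fixed neighborhood of zero, the integrand is exponentially small by (4). Near zero it is bounded by $e^{-cNt^2}$, because $g$ is bounded and orthogonal to $x$. Rescaling $t$ by $\sqrt N$ gives
$$q_N\sim\big(M\sigma\sqrt{2\pi N}\big)^{-1},\qquad G\Rightarrow\mathcal N(0,I)\quad\text{under }\mathsf Q.\tag{5}$$

**A weight on paths.** For $1\le j<M$, let
$$\psi_j(u)=\sqrt{\frac M{j(M-j)}}\Big(\mathbb I\{u\ge j/M\}-1+\frac jM\Big),\qquad S_j=\frac1{\sqrt N}\sum_{i=1}^N\psi_j(U_i),\qquad V=\sum_jS_j^2.$$
Thus $V$ is the Anderson-Darling statistic of the path. The vector $\psi=(\psi_j)$ satisfies $m(|\psi|^2)\le1$ and $|\psi(u)|^2\le2-\log(1-u)-\log(u+1/M)$. Consequently $m(|\psi|^4)\le C$, and
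$$\mathbb E_{\mathsf P}V^2\le C.\tag{6}$$
To see (6), note that $(U_1,\dots,U_N)$ has density at most $\bar\mu/\tau_N$ with respect to the stationary chain with kernel $T$. The kernel of $T^j-\Pi$ is bounded by $C\gamma^j$ for $j\ge2$, so $\sum_{j\geq 0}T^j\psi$ is bounded in $L^4(m)$. The associated martingale decomposition and Burkholder's inequality in Hilbert space give the bound.

For $A\ge0$, define
$$L_A=L\,\mathbb E_{\mathsf P}[e^{-AV/2}\mid x_1,\dots,x_N],\qquad F_A(z)=\tau_N\mathbb E_{\mathsf P}\Big[e^{-AV/2}\prod_iz(x_i)\Big].$$
Let $\theta=\sum_j\omega_j\psi_j$, where the $\omega_j$ are independent standard normal variables. Identifying functions on $\Lambda$ with diagonal operators, we have
$$F_A(z)=\mathbb E_\theta\operatorname{tr}\big(T_ze^{i\sqrt{A/N}\,\theta}\big)^N.\tag{7}$$
The polynomial $F_A$ is homogeneous of degree $N$. Since $\sum_ix_i=0$, it satisfies $F_A(z\chi_t)=F_A(z)$ for every complex $t$.

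### A.3 Bounds on the generating function

Let $\Delta(h)$ be the distance in $L^2(\nu)$ from $h$ to the set $\{\lambda\chi_t:|\lambda|=1,\ t\in\mathbb R\}$. The first lemma adapts the Fourier analysis of linearity testing (Bellare et al., 1996) to an interval.

**Lemma A.1.** *If $|a|=|b|=1$ on $\Lambda$ and $\mathbb E|h(U'-U)-\bar a(U)b(U')|^2\le\varepsilon^2$, then $\Delta(h)\le C\varepsilon$.*

*Proof.* The symbol $\approx$ denotes an error at most $C\varepsilon$, measured in $L^2(m)$ for functions. For $s\in\Lambda$ and $u<1-s$, put $a_s(u)=a(u+s)\bar a(u)$, and define $b_s$ likewise. Translating both $U$ and $U'$ by $s$ gives
$$\mathbb E\big[|a_s(U)-b_s(U')|^2;\ U,U'<1-s\big]\le4\varepsilon^2.$$
Let $c_s$ be the average of $a_s$. Extend $\alpha=a_s-c_s$ and $\beta=b_s-c_s$ by zero to $\Lambda$. Since $m(\alpha)=0$, (4) gives
$$(1-\gamma)(\|\alpha\|^2+\|\beta\|^2)\le\mathbb E|\alpha(U)-\beta(U')|^2\le4\varepsilon^2+\bar\mu s(\|\alpha\|^2+\|\beta\|^2).$$
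Hence $a_s\approx c_s\approx b_s$ for $s\le(1-\gamma)/(2\bar\mu)$. We may replace $c_s$ by a nearest number of modulus one. Composing a bounded number of shifts gives the same conclusion, with suitable $c_s$, for every $s\in\Lambda$. Averaging $\|a_s-b_s\|^2$ over $s$ shows that $\bar ab$ has variance at most $C\varepsilon^2$. It remains to show that $a\approx\lambda\chi_t$ for some $t$ and some $|\lambda|=1$.

Restricting to $u<1/4$ gives $c_{s+s'}\approx c_sc_{s'}$ whenever $s+s'\le3/4$. It follows that $c_sc_{1-s}\approx c_{1/2}^2$ for $s\in[1/4,3/4]$. Choose $t$ with $e^{it}=c_{1/2}^2$ and replace $a$ by $a\chi_{-t}$. Now $c_sc_{1-s}\approx1$, so $a(\{\cdot+s\})\approx c_sa$ on the whole of $\Lambda$ for these $s$.

Every cyclic shift is a composition of two such shifts. All cyclic autocorrelations of $a$ therefore have squared modulus at least $1-C\varepsilon^2$. The average of these squared moduli is $\sum_j|\hat a(j)|^4\le\max_j|\hat a(j)|^2$. Thus $a$ is within $C\varepsilon$ of a unimodular multiple of a character of $\Lambda$. ∎

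We shall use the following perturbation bound. Let $\mathsf S$ have leading unit singular vectors $a$ (left) and $b$ (right), and suppose that $s_2(\mathsf S)+\|E\|\le\|\mathsf S\|-c$, where $s_2$ is the second singular value. Then
$$\|\mathsf S+E\|\le\|\mathsf S\|+|\langle\bar a,Eb\rangle|+C(\|Eb\|+\|E^*a\|)^2.\tag{8}$$
To prove it, decompose along $a,b$ and their orthogonal complements, and bound the norm by that of the $2\times2$ matrix of block norms.

**Lemma A.2.** *There are $A_0,c_0,\delta_0>0$ such that, for $A\ge A_0$, $\|h\|=1$ and every $\eta$,*
$$|F_A(h+\eta)|\le M\exp\big(-Nc_0\Delta(h)^2+3N\|T_\eta\|\big).\tag{9}$$
*If also $\delta=\|h-1\|\le\delta_0$, $\|T_\eta\|\le\delta_0$ and $\nu(\eta)=0$, then*
$$|F_A(h+\eta)|\le2\exp\Big(-Nc_0\Delta(h)^2+CN\big(\delta[\eta]+[\eta]^2+\delta^2\|T_\eta\|\big)\Big).\tag{10}$$

*Proof.* Put $g=|h|$ and $\rho=\|g-1\|$, so that $\nu(g)=1-\rho^2/2$. Define
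$$r_1=\max(T_g1,e^{-1}),\qquad r_2=\max(T_g^\top1,e^{-1}),\qquad\mathsf S_\eta=r_1^{-1/2}T_{h+\eta}\,r_2^{-1/2},\qquad\mathsf S=\mathsf S_0.$$

*Step 1: rescaling.* Let $w=-\frac12\log(r_1r_2)$ and write $w=m(w)+\sum_jw_j\psi_j$. The inequality $\log\max(r,e^{-1})\le r-1$ gives $-m(w)\le-\rho^2/2$.

The increment of $T_g1$ from $u-1/M$ to $u$ equals $\mu_M(-u)(g(-u)-g(1-u))/M$, and $T_g^\top1$ is a reflection of $T_g1$. Therefore
$$\sum_jw_j^2\le\frac CM\sum_{u\in\Lambda\setminus\{0\}}u(1-u)\mu_M(-u)^2\big(g(-u)-g(1-u)\big)^2\le C\rho^2.$$
With $S=(S_j)$, every real vector $t$ satisfies
$$e^{-A|S|^2/2}=\mathbb E_\omega\exp\big(i\sqrt A\,\omega\cdot S+\sqrt A\,t\cdot S+i\,t\cdot\omega+|t|^2/2\big).$$
Take $t_j=\sqrt{N/A}\,w_j$. This inserts the factor $\prod_ie^{w(U_i)-m(w)}$ in the path weight, at a cost $e^{CN\rho^2/A}$. For $A\ge A_0$, cyclicity of the trace gives
$$|F_A(h+\eta)|\le e^{-N\rho^2/4}\sup_{\mathsf D}|\operatorname{tr}(\mathsf S_\eta\mathsf D)^N|,\tag{11}$$
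where $\mathsf D$ ranges over diagonal unitary operators.

*Step 2: contraction.* We claim that
$$\|\mathsf S\|\le1,\qquad\Delta(h)^2\le C(1-\|\mathsf S\|+\rho^2).\tag{12}$$
Write $h=gh_0$ with $|h_0|=1$. There are $\alpha,\beta$ with $m(r_1|\alpha|^2)=m(r_2|\beta|^2)=1$ and $\|\mathsf S\|=\langle\alpha,T_h\beta\rangle$. The variable $Z_0=h_0(U'-U)\beta(U')-\bar\alpha(U)$ satisfies
$$0\le\mathbb E[g(U'-U)|Z_0|^2]\le2-2\|\mathsf S\|.$$
This proves the first claim. For the second, we may suppose that $1-\|\mathsf S\|+\rho^2$ is small, since $\Delta(h)^2\le2$.

Put $\varepsilon^2=\mathbb E|Z_0|^2$. By (4),
$$(1-\gamma)(\operatorname{Var}|\alpha|+\operatorname{Var}|\beta|)+(m|\alpha|-m|\beta|)^2\le\varepsilon^2.\tag{13}$$
The event $\{g(U'-U)<1/2\}$ has probability at most $4\rho^2$. Its conditional probability given $U$, or given $U'$, is at most $4\rho+2\bar\mu\rho$, as one sees by separating the steps with $1-|x|<\rho$. On this event, use $|\alpha|^2\le2(m|\alpha|)^2+2(|\alpha|-m|\alpha|)^2$ and the same bound for $\beta$. Since $\|\alpha\|^2,\|\beta\|^2\le e$, we obtain
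$$\varepsilon^2\le4(1-\|\mathsf S\|)+C\rho^2+C\rho\varepsilon^2.$$
Thus $\varepsilon^2\le C(1-\|\mathsf S\|+\rho^2)$.

By (13), $|\alpha|$ and $|\beta|$ are within $C\varepsilon$ of a common constant. This constant is bounded below, because $\|\mathsf S\|\le\sqrt{\bar\mu}\|\alpha\|\|\beta\|$. Lemma A.1, applied to the phases of $\alpha$ and $\bar\beta$, gives $\Delta(h_0)\le C\varepsilon$. As $\|h-h_0\|=\rho$, (12) follows.

Now (9) follows from (11), (12) and the bound $\|\mathsf S_\eta\|\le\exp(\|\mathsf S\|-1+3\|T_\eta\|)$.

*Step 3: the local bound.* For $j=1,2$, we have $\|r_j^{-1/2}-1\|\le C\delta$ and $r_j^{-1/2}\le\sqrt e$. Comparing Hilbert-Schmidt norms gives $\|\mathsf S-T\|\le C\delta$. By the gap in (4), the leading singular vectors $a,b$ of $\mathsf S$ are within $C\delta$ of $1$, up to phases. So are $r_1^{-1/2}a$ and $r_2^{-1/2}b$. Since $\langle1,T_\eta1\rangle=0$, (8) gives
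$$\|\mathsf S_\eta\|\le\|\mathsf S\|+C\big(\delta[\eta]+[\eta]^2+\delta^2\|T_\eta\|\big).$$
For small $\delta_0$, the other singular values of $\mathsf S_\eta$ are at most $(1-c)\|\mathsf S_\eta\|$. Weyl's inequality between eigenvalues and singular values then bounds the trace in (11) by $2\|\mathsf S_\eta\|^N$. This proves (10). ∎

### A.4 Expansion near the constant function

For $B>0$, let $\mathcal A_B$ be the set of $g$ with $[g]\le B$, $\sqrt N|\nu(g)|\le B$ and $\|T_g\|\le N^{1/3}$. Put $J=\sum_{j\ge0}(T-\Pi)^j$ and
$$F_A^\circ(g)=e^{-\sqrt N\nu(g)}F_A(1+g/\sqrt N).$$

**Lemma A.3.** *Fix $A\ge0$ and $B>0$. The functions $F_A^\circ$ are bounded on $\mathcal A_B$, uniformly in $N$, and*
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\ \sup\big\{|F_A^\circ(g)-F_A^\circ(g')|:g,g'\in\mathcal A_B,\ [g-g']\le\varepsilon\big\}=0.$$
*Moreover, $F_0^\circ(g)=\exp\langle T_g^\top1,JT_g1\rangle+o(1)$ uniformly on $\mathcal A_B$.*

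*Proof.* By (8), $\|T_{1+g/\sqrt N}\|\le1+O(1/N)$, while the second singular value is at most $\gamma+o(1)$. The traces in (7) are therefore bounded, uniformly in $\theta$.

Put $\theta'=\sqrt A\,\theta$. We have $\mathbb E\|\theta\|^2\le1$ and $\mathbb E\|\theta\|_\infty\le C\log M$. At an arbitrarily small cost, we may thus restrict (7) to bounded $\|\theta'\|$ and to $\|\theta'\|_\infty\le N^{1/3}$.

Let $E=T_{1+g/\sqrt N}\,e^{i\theta'/\sqrt N}-T$. Then $\|E\|=o(1)$ and, uniformly,
$$\sqrt NE1=T_g1+iT\theta'+o(1),\qquad\sqrt NE^\top1=T_g^\top1+i\theta'+o(1),$$
$$N\langle1,E1\rangle=\sqrt N\nu(g)+i\langle T_g^\top1,\theta'\rangle-\tfrac12\|\theta'\|^2+o(1).$$
Since $T$ is normal, $T+E$ has one eigenvalue $\lambda=1+o(1)$, and all the others have modulus at most $\gamma+o(1)$. Taking the Schur complement with respect to the constants gives
$$N(\lambda-1)=N\langle1,E1\rangle+N\langle E^\top1,JE1\rangle+o(1).$$
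The trace equals $e^{N(\lambda-1)}+o(1)$. After subtracting $\sqrt N\nu(g)$, the exponent is, up to $o(1)$, a uniformly bounded quadratic form in $(T_g1,T_g^\top1,\theta')$. The remaining assertions follow. ∎

Let $g=\sum_{j=2}^rs_jg_j$ with fixed complex coefficients. Applying the lemma to $\sqrt N(e^{g/\sqrt N}-1)$ gives
$$\mathbb E_{\mathsf P}\,e^{-AV/2+\sum s_jG_j}=e^{\sum s_j^2/2}F_A^\circ(g)+o(1).\tag{14}$$
Take $A=0$. The functions $T_g1$ and $T_g^\top1$ vanish on the first family of basis functions. On the second they converge to $-B_1y$ and $-B_2y$. By (2), $G$ converges in law under $\mathsf P$ to a centered Gaussian sequence. Its covariance is $I$ on the first family and $I+K$ on the second, with no cross terms. We call this law $\mathcal N_K$.

### A.5 The second moment

A *cylinder function* will mean a bounded Lipschitz function of finitely many coordinates. By (14), the laws of $G$ under the measures $e^{-AV/2}\mathsf P$ are tight.

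**Proposition A.1.** *Fix $A\ge A_0$. Then $\mathbb E_{\mathsf Q}L_A^2$ is bounded. Along any subsequence on which the laws of $G$ under $e^{-AV/2}\mathsf P$ converge,*
$$\inf_\varphi\limsup_N\mathbb E_{\mathsf Q}\big(L_A-\varphi(G)\big)^2=0,$$
*where $\varphi$ ranges over cylinder functions.*

*Proof. Step 1: Gaussian representation.* Let $z$ be a standard complex Gaussian vector in $L^2(\nu)$. Its orthonormal coordinates are independent, circularly symmetric, and have second absolute moment $1$. For every symmetric function $f$ of $N$ steps, Wick's formula gives
$$\mathbb E|\nu^{\otimes N}(fz^{\otimes N})|^2=N!\,\nu^{\otimes N}(|f|^2).$$
Hence
$$\mathbb E_{\mathsf Q}L_A^2=\frac{q_N}{\tau_N^2N!}\,\mathbb E|F_A(z)|^2.$$
To factor out the invariance under multiplication by $\chi_t$, set
$$\Omega(z)=|\nu(z)|^{2N}\Big/\int_{-\pi M}^{\pi M}|\nu(z\chi_{-t})|^{2N}dt.$$
The integral of $\Omega(z\chi_{-t})$ over one period is $1$. Both $F_A$ and the law of $z$ are invariant, so $\mathbb E|F_A|^2=2\pi M\,\mathbb E[|F_A|^2\Omega]$.

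Let $\zeta=\sum_{j\ge1}\zeta_jg_j$ be the centered part of $z$. Let $\Gamma$ be an independent gamma variable with shape $N+1$. Homogeneity in the coordinate $\nu(z)$, together with (5), gives
$$\mathbb E_{\mathsf Q}L_A^2\sim\frac{\sqrt{2\pi}}\sigma\,\mathbb EY_N,\qquad Y_N=\frac1{\sqrt N}\,|F_A(1+\zeta/\sqrt\Gamma)|^2\,\Omega(1+\zeta/\sqrt\Gamma).\tag{15}$$
The function $t\mapsto\nu(z\chi_{-t})$ has frequencies in $(-1,1)$. By Bernstein's inequality, its derivative is bounded by its supremum norm $z^*$. Integrating near a maximum gives
$$\Omega(z)\le(N+1)\big(|\nu(z)|/z^*\big)^{2N}\le N+1.\tag{16}$$

*Step 2: decomposition of the noise.* Each of the maps $g\mapsto T_g1$ and $g\mapsto T_g^\top1$ has squared Hilbert-Schmidt norm $\sum_x\mu_M(x)/M\le2$. The constants contribute $1$, so $\mathbb E([\zeta])\le2$.

The norm of the Toeplitz operator $T_z$ is at most the supremum of its symbol. This symbol is a Gaussian trigonometric polynomial of degree less than $M$, with pointwise variance
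$$\sum_x\frac{\mu_M(x)}{M(1-|x|)}\le C\log M.$$
Its supremum is at most twice its maximum on a grid of $CM$ points. Hence $\mathbb E\|T_\zeta\|\le C\log M$.

The closed convex set
$$\mathcal K=\{\eta:\nu(\eta)=0,\ [\eta]\le8,\ \|T_\eta\|\le N^{1/4}\}$$
therefore contains $\zeta$ with probability at least $1/2$. Let $\zeta^\circ$ be the point of $\mathcal K$ nearest to $\zeta$, and put $Z=\|\zeta-\zeta^\circ\|$. Gaussian isoperimetry (Borell, 1975) gives $\mathbb P(Z>s)\le e^{-s^2}$. Thus $Z^2$ is stochastically dominated by a standard exponential variable, and integration over $\Gamma$ yields
$$\mathbb E(1+Z^2/\Gamma)^N\le N+1.\tag{17}$$
Put
$$f=\frac{\zeta-\zeta^\circ}{\sqrt\Gamma},\qquad h=\frac{1+f}{\|1+f\|},\qquad\eta=\frac{\zeta^\circ}{\sqrt{\Gamma+Z^2}}.$$
Then $\|f\|^2=Z^2/\Gamma$, $\|h-1\|\le\|f\|$ and
$$Y_N=N^{-1/2}(1+\|f\|^2)^N|F_A(h+\eta)|^2\,\Omega(h+\eta).$$

*Step 3: uniform integrability of $Y_N$.* Suppose first that $\Gamma\ge N/2$ and $\|f\|\le\delta_1$, where $\delta_1$ is small. Put $\beta=\operatorname{Im}\nu(fg_1)$. Since $\Delta(h)\le\|h-1\|$, (4) shows that a frequency $t\in[-\pi M,\pi M]$ attaining $h^*$ satisfies $|t|\le C\|f\|$. For this frequency,
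$$|\nu((1+f)\chi_{-t})|^2=1-\sigma_M^2t^2+2\sigma_M\beta t+O(\|f\|^3)\le1+\beta^2+C\|f\|^3.$$
As $\Delta(h)^2=2-2h^*\ge1-(h^*)^2$, it follows that $\Delta(h)^2+\beta^2\ge\|f\|^2/2$.

By (3), $|\nu(\zeta^\circ\chi_{-t})|\le8|t|+N^{1/4}t^2$. For $|t|\le1$, we therefore have
$$\operatorname{Re}\nu\big((1+\zeta/\sqrt\Gamma)\chi_{-t}\big)\ge1+\sigma_M\beta t-Ct^2-C/N.$$
Integrating within $N^{-1/2}$ of the maximizer of the right-hand side gives $\Omega(h+\eta)\le C\sqrt Ne^{-cN\beta^2}$. Also $[\eta]\le CN^{-1/2}$ and $\|T_\eta\|=o(1)$. Combining these bounds with (10), we obtain
$$Y_N\le C\exp\big((1-c_1)NZ^2/\Gamma\big),\tag{18}$$
where $c_1\in(0,1)$ is unchanged if $\delta_1$ is reduced.

On the event $\{\|f\|\le\delta_1,\ \Gamma\ge(1-c_1/2)N\}$, the right-hand side of (18) is uniformly integrable, by the tail bound for $Z$. Choose $c_2>0$ such that $\mathbb P(\Gamma<(1-c_1/2)N)\le e^{-c_2N}$, and require $\delta_1^2\le c_2/2$. The complement of this event is covered by three regions, each of which contributes $o(1)$ to $\mathbb EY_N$.

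* Suppose $\Gamma+Z^2\le N^{3/4}$. By (3), (7) and (16), $Y_N\le(N+1)M^2(CN^{3/4}/\Gamma)^N$. This suffices, since $\mathbb E\Gamma^{-N}=1/N!$.
* Suppose $\Gamma+Z^2>N^{3/4}$ and $\|f\|>\delta_1$. Then $\|T_\eta\|\le N^{-1/8}$, $\nu(h+\eta)\le1-\delta_1^2/4$ and $(h+\eta)^*\ge1-\Delta(h)^2/2-N^{-1/8}$. If $\Delta(h)\le\delta_1/2$, the first bound in (16) is exponentially small. Otherwise the bound (9) is. In both cases $|F_A(h+\eta)|^2\Omega(h+\eta)\le e^{-cN}$, and (17) applies.
* In the remaining region, $\|T_\eta\|\le N^{-1/8}$, $\|f\|\le\delta_1$ and $\Gamma<(1-c_1/2)N$. By (9) and (16), the contribution is at most $\exp(N\delta_1^2-c_2N+o(N))$.

Thus $(Y_N)$ is uniformly integrable, and $\mathbb E_{\mathsf Q}L_A^2$ is bounded.

*Step 4: the limit.* Let $\mathfrak m$ be the subsequential limit in the statement. By (5) and the bound just proved, its marginal on the coordinates $2,\dots,r$ has a square integrable density $L^{(r)}$ with respect to the standard Gaussian law. Formula (14) bounds all exponential moments, so Laplace transforms converge. With $\zeta^{(r)}=\sum_{j=2}^r\zeta_jg_j$, we get
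$$F_A^\circ(\zeta^{(r)})\longrightarrow\mathcal B_r:=\int\exp\Big(\sum_{j=2}^r(\zeta_jt_j-\zeta_j^2/2)\Big)\,\mathfrak m(dt).$$
This is the Bargmann transform of $L^{(r)}$. Expansion in Hermite polynomials shows that $\mathbb E|\mathcal B_r|^2=\|L^{(r)}\|^2$.

On centered functions, the two maps defining $[\,\cdot\,]$ have squared Hilbert-Schmidt norm at most $1$. Their values on each $g_j$ converge, and the limiting maps have squared Hilbert-Schmidt norm exactly $1$. Therefore
$$\lim_{r\to\infty}\limsup_N\mathbb E\big([\zeta-\zeta_1g_1-\zeta^{(r)}]\big)=0.$$
Since $\Gamma/N\to1$, Lemma A.3 allows us to replace $F_A(1+\zeta/\sqrt\Gamma)$ by $F_A(1+(\zeta_1g_1+\zeta^{(r)})/\sqrt N)$. The error tends to zero in probability as $N\to\infty$ and then $r\to\infty$.

Multiplying the last argument by $e^{-\zeta_1g_1/\sqrt N}$ leaves $F_A$ unchanged. The new argument is
$$1+\frac{\zeta^{(r)}}{\sqrt N}-\frac{\zeta_1^2g_1^2/2+\zeta_1g_1\zeta^{(r)}}N+O(N^{-3/2}).$$
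By Lemma A.3, the value of $F_A$ there tends to $e^{-\zeta_1^2/2}\mathcal B_r$.

Bernstein's inequality also gives $\nu(\zeta\chi_{-t})=-it\sigma_M\zeta_1+O(t^2\|T_\zeta\|)$. Restrict the integral defining $\Omega$ to $|t|\le B/\sqrt N$, and let $N$ and then $B$ tend to infinity. This gives
$$\frac{\Omega(1+\zeta/\sqrt\Gamma)}{\sqrt N}\le\Big(\int_{\mathbb R}e^{-\sigma^2t^2+2\sigma t\operatorname{Im}\zeta_1}dt\Big)^{-1}+o_P(1)=\frac\sigma{\sqrt\pi}e^{-(\operatorname{Im}\zeta_1)^2}+o_P(1).$$
Up to an error that is arbitrarily small in probability, $Y_N$ is therefore at most $\sigma\pi^{-1/2}e^{-(\operatorname{Re}\zeta_1)^2}|\mathcal B_r|^2$. We have $\mathbb Ee^{-(\operatorname{Re}\zeta_1)^2}=2^{-1/2}$. Uniform integrability and (15) now give
$$\limsup_N\mathbb E_{\mathsf Q}L_A^2\le\sup_s\|L^{(s)}\|^2<\infty.$$
For a cylinder function $\varphi$ of the coordinates $2,\dots,r$, expanding the square yields
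$$\limsup_N\mathbb E_{\mathsf Q}(L_A-\varphi(G))^2\le\sup_s\|L^{(s)}\|^2-\|L^{(r)}\|^2+\|L^{(r)}-\varphi\|^2.$$
The right-hand side can be made arbitrarily small. ∎

### A.6 Conclusion in the lattice model

**Removing the weight.** From any subsequence, extract a further one along which Proposition A.1 applies to $A=A_0,2A_0,\dots$. By (6), $\mathbb E_{\mathsf P}(1-e^{-A_0V/2})^j\to0$ as $j\to\infty$, uniformly in $N$. Expanding this power shows that $L$ is approximated in $L^1(\mathsf Q)$ by fixed linear combinations of the $L_{lA_0}$. For every $\varepsilon>0$, there is thus a cylinder function $\varphi_\varepsilon$ with $\limsup\mathbb E_{\mathsf Q}|L-\varphi_\varepsilon(G)|\le\varepsilon$.

Passing to the limit gives $\|\mathcal N_K-\varphi_\varepsilon\,\mathcal N(0,I)\|_1\le\varepsilon$. Hence $\mathcal N_K$ is absolutely continuous with respect to $\mathcal N(0,I)$. The nonnegative operator $I+K$ must then be injective, which completes the proof of Proposition 3.1. The density of $\mathcal N_K$ is $L_\infty$. Letting $\varepsilon\to0$, we obtain for every cylinder function $\varphi$
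$$\limsup_N\mathbb E_{\mathsf Q}|L-\varphi(G)|\le\mathbb E|L_\infty-\varphi|.\tag{19}$$
The initial subsequence was arbitrary, so (19) holds along the full sequence.

**Conditioning on the population.** Write $L=L'\ell$, where $L'=\mathbb E_{\mathsf Q}[L\mid\boldsymbol\pi]$ and $\ell=d\widetilde R_N/dC_{\boldsymbol\pi}$. Since $L_\infty$ involves only the second family of coordinates, we restrict to functions $\varphi$ of these coordinates.

The probability $q_N$ is only polynomially small. Hoeffding's inequality therefore gives the law of large numbers for bounded functions under $\mathsf Q$. By (H2), $\mathbb E_{\mathsf Q}[\varphi(G)\mid\boldsymbol\pi]\to\mathbb E\varphi$ in probability. Then (19) implies $\mathbb E_{\mathsf Q}|L'-1|\to0$. Since
$$\mathbb E_{\mathsf P}\|\widetilde R_N-\varphi(G)C_{\boldsymbol\pi}\|_1=\mathbb E_{\mathsf Q}|L-L'\varphi(G)|,$$
inequality (1) holds in the lattice model with $C_{\boldsymbol\pi}$ in place of $R_N$. In particular, the law of $\ell$ under $C_{\boldsymbol\pi}$ converges in probability to that of $L_\infty$.

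**Convergence of the divergence.** Jensen's inequality gives
$$\log\ell\le\log(L_{A_0}^2/L)+A_0\,\mathbb E_{\mathsf P}[V\mid x_1,\dots,x_N]+\log(1/L').$$
Here $\mathbb E_{\mathsf P}(L_{A_0}^2/L)=\mathbb E_{\mathsf Q}L_{A_0}^2$ is bounded, and $\mathbb E_{\mathsf P}(1/L')\le1$. Together with (6), this shows that $(\log\ell)_+$ is uniformly integrable under $\mathsf P$. Truncating $\ell\log\ell$ and using the convergence in law, we conclude that, in probability,
$$D(\widetilde R_N,C_{\boldsymbol\pi})\longrightarrow\mathbb E[L_\infty\log L_\infty]=\frac12\sum_l\big(\kappa_l-\log(1+\kappa_l)\big).\tag{20}$$

### A.7 Proofs of the main results

**Proof of Theorems 4.1 and 4.2.** Let $\boldsymbol\pi$ follow Assumption 2.1. Round its first $N-1$ coordinates down to $\pi_i'\in\Lambda$, and put $\pi_N'=\{-\sum_{i<N}\pi_i'\}$. The total variation distance between the law of $\boldsymbol\pi'$ and the lattice model is at most
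$$\mathbb E_{\rm iid}|\mu(\pi_N)-\mu_M(\pi_N')|+o(1),$$
where $\pi_1,\dots,\pi_{N-1}$ are iid in this expectation. Under that law, $\pi_N$ and $\pi_N'$ are within $N/M$ on the circle. They have densities at most $\bar\mu$ with respect to Lebesgue measure and $m$, respectively. Approximating $\mu$ in $L^1$ by a continuous periodic function shows that the expectation tends to zero.

With probability tending to one, $\boldsymbol\pi$ and $\boldsymbol\pi'$ have the same sum and $\sum_i|\pi_i-\pi_i'|\le2N/M$. Use the same ordering and the same start for both vectors. The two systematic samples then differ with probability $O(N^2/M)=O(N^{-2})$. By Fano's inequality, their entropies differ by $o(1)$.

The two Poisson designs differ by $O(N/M)$ in total variation. By (H1), it follows that $\|C_{\boldsymbol\pi}-C_{\boldsymbol\pi'}\|_1\to0$ and $P_{\boldsymbol\pi}(n)/P_{\boldsymbol\pi'}(n)\to1$. Also $\sum_i|\mathrm h(\pi_i)-\mathrm h(\pi_i')|\to0$, and for each polynomial $y$, rounding changes $\xi_N(y)$ by $o(1)$ uniformly over samples.

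By the formula in the proof of Lemma 2.1, the results of Section A.6 thus hold for $\boldsymbol\pi$. That lemma and Pinsker's inequality allow us to replace $C_{\boldsymbol\pi}$ by $R_N$. This proves (1) and the entropy limit, which is finite and positive by Proposition 3.1.

Inequality (1) and (H2) give the limit law of the likelihood ratio and the limit of $\|\widetilde R_N-R_N\|_1$. The latter lies in $(0,2)$ because $L_\infty$ is positive and nonconstant. Since $L_\infty>0$ and $\mathbb EL_\infty=1$, mutual contiguity follows from Le Cam's first lemma, applied to the joint laws of population and sample. ∎

**Proof of Corollary 4.1.** Split the units into two fixed halves. Under $C_{\boldsymbol\pi}$, the density of the indicators in one half, relative to their Poisson law, is a point probability for the sample size in the other half divided by $P_{\boldsymbol\pi}(n)$. By Section 2.3, it is bounded by a constant with probability tending to one. The population in each half also has a bounded density with respect to its iid law.

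The Donsker hypothesis therefore gives asymptotic equicontinuity, in joint probability, of both half-sums of $\mathbb G_N$. The semimetric is $(\mathbb E[(f-g)^2(X)(1-W)/W])^{1/2}$, for which $\mathcal F$ is totally bounded. Equicontinuity passes to $R_N$ by Lemma 2.1, and to $\widetilde R_N$ by contiguity.

By (H2), the law of large numbers and Lemma 2.1, finitely many variables $\mathbb G_Nf$ and $\xi_N(y)$ converge jointly under $R_N$, in probability, to Gaussian variables $\mathbb Gf$ and $\xi(y)$. Here $\mathbb G$ has covariance $\Sigma$, and the variables $\mathbb Gf-\xi(y_f)$ are independent of $\xi$. By (1), the limit under $\widetilde R_N$ is obtained by weighting this law by $L_\infty$. This only changes the covariance of $\xi$, from $I$ to $I+K$, and gives the stated finite-dimensional limits. Approximation of $\mathcal F$ by finite nets completes the proof. ∎

## References

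V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 14:187–214, 1961.

M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory*, 42:1781–1795, 1996.

Y.G. Berger. Rate of convergence to normal distribution for the Horvitz-Thompson estimator. *J. Statist. Plann. Inference*, 67:209–226, 1998.

P. Bertail, E. Chautru, and S. Clémençon. Empirical processes in survey sampling with (conditional) Poisson designs. *Scand. J. Statist.*, 44:97–111, 2017. Numbering follows the preprint *Empirical processes in survey sampling*.

H. Boistard, H.P. Lopuhaä, and A. Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. *Ann. Statist.*, 45:1728–1758, 2017.

C. Borell. The Brunn-Minkowski inequality in Gauss space. *Invent. Math.*, 30:207–216, 1975.

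K.R.W. Brewer and M.E. Donadio. The high entropy variance of the Horvitz-Thompson estimator. *Survey Methodology*, 29:189–196, 2003.

X.-H. Chen, A.P. Dempster, and J.S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 81:457–469, 1994.

J.N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35:1317–1321, 1964.

R. Goodman and L. Kish. Controlled selection: a technique in probability sampling. *J. Amer. Statist. Assoc.*, 45:350–372, 1950.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, 35:1491–1523, 1964.

Q. Han and J.A. Wellner. Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.*, 49:459–485, 2021.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

H.O. Hartley and J.N.K. Rao. Sampling with unequal probabilities and without replacement. *Ann. Math. Statist.*, 33:350–374, 1962.

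S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 4:369–405, 1995.

P. Knottnerus. On second-order inclusion probabilities and variances among large randomized PPS samples. Discussion paper 201127, Statistics Netherlands, 2011.

W.G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20:333–354, 1949.

L. Pasquazzi. Functional central limit theorems for conditional Poisson sampling designs. arXiv:1905.01021, 2019.

I. Popov. Comment on "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.07735, 2026.

K. van Berkel and E. Vondenhoff. Exact and approximation formulas for second-order inclusion probabilities in randomized systematic sampling with unequal probabilities and without replacement. *Survey Methodology*, June 2026.
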